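# The Sharp Gaussian Threshold for Sparse Recovery without Spurious Local Minimizers, via Multilevel Truncated $\ell_1$ Minimization with Prior Support Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many noiseless Gaussian measurements are needed before some nonconvex penalty has a fixed $k$-sparse signal as its *only* local minimizer. The penalties considered are all nonnegative, symmetric functions that are concave on the nonnegative orthant and do not depend on the matrix. Suppose that $t$ support indices are known and left unpenalized, that $s=k-t\to\infty$ and $(n-t)/s\to\infty$, and that the unknown magnitudes have a limiting distribution $\nu$, with convergent finite means. Then the threshold is
$$m-t\sim2\Lambda(\nu)\,s\log\frac{n-t}{s},\qquad \Lambda(\nu)=\sup_{\theta>0}\ \theta^{-2}\int_{(0,\theta]}u^2\,d\nu(u).$$
At any fixed factor below it, each such penalty has a spurious local minimizer with high probability. At any fixed factor above it, we construct a penalty that has none with high probability. The penalty is built from truncated $\ell_1$ norms and is tuned to $\nu$ and to the sampling ratio. Its difference-of-convex algorithm reaches the signal from every feasible point in a bounded number of iterations. The threshold is strictly below that of basis pursuit unless $\nu$ is a point mass. For Gaussian amplitudes it is smaller by a factor of about $4.67$.

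**Keywords:** compressed sensing, truncated $\ell_1$ minimization, concave penalty, spurious local minimizer, phase transition, DCA.

**AMS subject classifications:** 90C26, 94A12, 60D05.

## 1 Introduction

Compressed sensing seeks a $k$-sparse vector $x\in\mathbb R^n$ from data $y=Ax\in\mathbb R^m$ with $m\ll n$. The usual approach is to choose a sparsity penalty and minimize it subject to $Az=y$.

**Relaxed models.** The $\ell_1$ norm is convex, so all its local minimizers are global. For a fixed signal and a Gaussian matrix it needs about $2k\log(n/k)$ measurements when $k\ll n$ [2]. Nonconvex penalties such as $\ell_p$, log-sum [3] and $\ell_{1-2}$ [4, 5] were introduced to lower this number. They may, however, create local minimizers at which a descent method stops.

**Prior support information.** Suppose that a set $T^C\subseteq\operatorname{supp}(x)$ of $t$ indices is known. It is then natural to penalize only the other entries:
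$$\min_{z\in\mathbb R^n} R(z_T)\quad\text{subject to}\quad Az=y. \tag{1}$$
The choice $R=\|\cdot\|_1$ gives truncated basis pursuit [6, 7]. Xie and Liang [1] take $R=\|\cdot\|_1-\|\cdot\|_2$. They characterize when $x$ is a strict local minimizer and when it is the unique global minimizer, and they solve the model by the difference-of-convex algorithm (DCA). Neither property excludes other local minimizers. They leave open both convergence guarantees for the algorithm and the data-driven choice of the truncation set. This leads to our question:

> How few measurements allow some penalty $R$ to make $x$ the only local minimizer of (1), and which penalty does so?

**Earlier results.** Uniqueness of stationary points for nonconvex regularizers [8] and the success of local search [9] are known with a sufficiently large multiple of $k\log n$ measurements. Rigorous improvements on the $\ell_1$ threshold mainly concern algorithms with a prescribed initialization. Khajehnejad et al. [10] prove a strict gain for two-step reweighting, without determining its size. Takeuchi [11] obtains the threshold of Bayesian message passing at sublinear sparsity. The ratio of remaining energy to squared amplitude that defines $\Lambda$ is familiar from such sequential methods; see also [12]. We do not claim it as a new algorithmic threshold.

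The success of one trajectory does not exclude local minimizers elsewhere. Indeed, Sakata and Obuchi [13] find by statistical-mechanics methods that the basin of attraction shrinks as SCAD and MCP become more nonconvex. We know of no published result that determines the optimal threshold for the absence of spurious local minimizers.

**The proposed model.** Let $s=k-t$, and let $\sigma_i(z)$ be the $\ell_1$ norm of $z$ after its $i$ largest magnitudes have been deleted. Put $P_0=\|\cdot\|_1/s$ and
$$P_\ell=s^{-1}\big[(1-p_\ell)\,\sigma_{\lfloor q_\ell s\rfloor}+p_\ell\,\sigma_{\lfloor(q_\ell+\beta)s\rfloor}\big],\qquad 1\le\ell\le K,$$
where $0\le p_\ell<1$. The *multilevel truncated $\ell_1$ penalty* is
$$R=\text{const}+\min_{0\le\ell\le K}R_\ell,\qquad R_0=\frac{P_0}{1+P_0},\qquad R_\ell=1+M^\ell(P_\ell-\Gamma_\ell)\quad(\ell\ge1), \tag{2}$$
with the constant chosen so that $R(0)=0$. Level $\ell$ can attain the minimum only where $P_\ell<\Gamma_\ell$. We choose $\Gamma_\ell$ so that this inequality certifies that nearly all truncated indices belong to the support.

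Each $P_\ell$ is a nonconvex sorted $\ell_1$ penalty in the sense of [14]. Enlarging the truncation set is the idea of iterative support detection [6], and increasing nonconvexity gradually is a standard continuation device [13, 15]. In (2), the whole continuation is encoded in one fixed penalty.

**Contributions and outline.** The results hold with high probability for a fixed signal, in the Gaussian setting of Assumption 2.2.

1. *An optimal penalty.* Above the threshold, (2) has no local minimizer other than $x$ when it is tuned to the amplitude distribution and the sampling ratio (Theorem 2.3(ii)).
2. *A matching converse.* Below the threshold, each admissible penalty has a spurious local minimizer (Theorem 2.3(i)).
3. *Global convergence.* Above the threshold, DCA for the tuned penalty reaches $x$ from every feasible point. The number of iterations is bounded independently of the dimensions (Theorem 3.1).

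Section 2 proves the threshold. Section 3 treats the algorithm, Section 4 evaluates the threshold in examples, and Section 5 concludes.

**Notation.** We write $S=\operatorname{supp}(x)$, $A_J$ for the submatrix with columns in $J$, $|z|$ for the vector of magnitudes, and $u_+=\max(u,0)$. The Gaussian width of a set $D$ is $\mathrm w(D)=\mathbb E\sup_{f\in D}\xi^\top f$, where $\xi$ is standard Gaussian. "With high probability" (w.h.p.) means with probability tending to one.

## 2 Main Results

**Definition 2.1 (Admissible penalty).** A function $R:\mathbb R^{T}\to[0,\infty)$ is *admissible* if it is invariant under permutations and sign changes of the coordinates and is concave on the nonnegative orthant.

The class contains $\ell_0$, $\ell_p^p$ for $0<p\le1$, $\ell_{1-2}$, log-sum, SCAD, MCP and (2). It does not contain $\ell_1/\ell_2$.

**Assumption 2.2.** We consider a sequence of problems in which $A$ has independent $\mathcal N(0,1)$ entries. The signal $x$ is deterministic, has exactly $k$ nonzero entries, and satisfies $T^C\subseteq S$ and $\#T^C=t$. With $s=k-t$,
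$$s\to\infty,\qquad \frac{n-t}{s}\to\infty,\qquad \frac{m-t}{2s\log((n-t)/s)}\to\lambda\in(0,\infty).$$
The empirical distribution of $(|x_i|)_{i\in S\cap T}$ converges weakly to a probability measure $\nu$ on $(0,\infty)$. Its mean converges to the mean of $\nu$, which is finite.

**Theorem 2.3 (Sharp threshold).** *Let Assumption 2.2 hold, and put $\Lambda=\sup_{\theta>0}\theta^{-2}\int_{(0,\theta]}u^2d\nu(u)$.*

*(i) Suppose $\lambda<\Lambda$, and take any sequence of admissible penalties not depending on $A$. Then w.h.p. problem (1) has a local minimizer that vanishes on at least $\lambda s$ indices of $S\cap T$.*

*(ii) Suppose $\lambda>\Lambda$. There are parameters $K,M,\beta,(q_\ell,p_\ell,\Gamma_\ell)$, depending only on $(\nu,\lambda)$, such that w.h.p. $x$ is the global minimizer and the only local minimizer of (1) with the penalty (2).*

**Remark 2.4 (Removing the known indices).** Let the rows of $\Pi$ be an orthonormal basis of $(\operatorname{range}A_{T^C})^\perp$, chosen as a function of $A_{T^C}$. Then $\Pi A_T$ is a standard Gaussian $(m-t)\times(n-t)$ matrix. The map $z\mapsto z_T$ is an affine bijection from $\{Az=y\}$ onto $\{\Pi A_Tz'=\Pi A_Tx_T\}$. All proofs may therefore assume $t=0$ and $s=k$. We put
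$$L=\log(n/k)\to\infty,\qquad \tau=\sqrt{2L},\qquad m=(\lambda+o(1))\,k\tau^2 .$$

### 2.1 Below the Threshold

We minimize the penalty among vectors having small overlap with the support, and show that the overlap constraint is inactive. Overlap-restricted minimization is used for least squares in [9]. Comparison with an independent observation is also a standard device; see, for example, [16].

*Proof of Theorem 2.3(i).* Choose $\lambda'>\lambda$ and $\theta>0$ such that $H=\{i\in S:|x_i|\le\theta\}$ eventually satisfies $\|x_H\|_2^2\ge\lambda'k\theta^2$. In particular $\#H\ge\lambda'k$. Choose $\epsilon\in(0,\lambda'-\lambda)$ and $b\in(0,1)$ so small that
$$-\lambda\log(1-\epsilon/\lambda')<\epsilon/(1+b), \tag{3}$$
and put $j=\lceil\epsilon k\rceil$.

Call a feasible vector *basic* if the columns in its support are linearly independent. A nonnegative concave function on the orthant is nondecreasing. Hence $R$ attains its minimum over any nonempty polyhedron contained in an orthant at a vertex.

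For $I\subset H$ with $\#I=j$, let $W_I$ be the complement of $H\setminus I$. The minimum of $R$ over feasible vectors supported in $W_I$ is attained at basic vectors. Let $U_I$ be the intersection of the supports of all these basic minimizers. Then $\#U_I\le m$, and $U_I$ is determined by $(A_{W_I},y)$.

Let $\mathbb P$ be the law of $(A_{W_I},A_Hx_H)$, and let $\mathbb Q$ be the product of its two marginals. In both cases $y$ is the second component plus $A_{S\setminus H}x_{S\setminus H}$. Under $\mathbb Q$ the columns indexed by $I\cup S^C$ are exchangeable. The symmetry of $R$ gives
$$\mathbb Q(I\subseteq U_I)\le\big(m/(n-k)\big)^j .$$
The density $d\mathbb P/d\mathbb Q$ is a product of $m$ bivariate Gaussian density ratios with squared correlation
$$\rho^2=\|x_I\|_2^2/\|x_H\|_2^2\le\epsilon/\lambda'+o(1).$$
A Gaussian integral and the inequality $1-b^2\rho^2\ge(1-\rho^2)^{b^2}$ give
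$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^{1+b}=(1-\rho^2)^{-bm/2}(1-b^2\rho^2)^{-m/2}\le(1-\rho^2)^{-b(1+b)m/2}.$$
By Hölder's inequality, (3), and $\log((n-k)/m)\sim L$,
$$\mathbb P(I\subseteq U_I)\le(1-\rho^2)^{-bm/2}\Big(\frac m{n-k}\Big)^{jb/(1+b)}\le e^{-c_1kL}$$
for some $c_1>0$. There are at most $2^k$ sets $I$, so w.h.p. $I\not\subseteq U_I$ for all of them.

Take the set $I$ with the smallest minimum value, and a basic minimizer $z$ whose support $B$ does not contain $I$. Then $z$ minimizes $R$ among all feasible vectors using at most $j$ indices of $H$, and it uses at most $j-1$. Thus $R(z')\ge R(z)$ for every feasible $z'$ supported in $B$ and one further index.

Since $B$ misses an index of $S$, almost surely $\#B=m$. For $i\notin B$, let $f^i\in\ker A$ be supported in $B\cup\{i\}$ with $f^i_i=1$. Fix $\eta>0$ so small that all vectors $z\pm\eta f^i$ have the signs of $z$ on $B$. Every feasible $z'$ near $z$ is a convex combination of $z$ and the points $z+\eta\operatorname{sign}(z'_i)f^i$. These points lie in one closed orthant, so concavity gives $R(z')\ge R(z)$.

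Hence $z$ is a local minimizer. It vanishes on at least $(\lambda'-\epsilon)k\ge\lambda k$ indices of $H$. $\square$

### 2.2 Gaussian Estimates

From now on we give each coordinate mass $1/k$:
$$\langle u,v\rangle=\frac{u^\top v}k,\qquad [u]_1=\frac{\|u\|_1}k,\qquad [u]_2=\frac{\|u\|_2}{\sqrt k},\qquad [J]=\frac{\#J}k .$$
Subgradients refer to this inner product. All $o(1)$ terms are uniform over the vectors and index sets in the statement.

Besides standard concentration and singular value bounds [17], we use two results.

- *Gordon's theorem* [18]. If $D$ is a subset of the unit sphere and $r=\sqrt m-1-\mathrm w(D)>0$, then $\ker A$ misses $D$ with probability at least $1-e^{-r^2/2}$.
- *Urysohn's inequality* [19]. A convex body $D\subset\mathbb R^d$ satisfies $\operatorname{vol}D\le(\mathrm w(D)/\mathbb E\|\xi\|_2)^d\operatorname{vol}B_2^d$.

Parts (a) and (b) of the next lemma are standard. The second estimate in (a) is a sharp form of the inradius bound for Gaussian polytopes, which goes back to Gluskin [20].

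**Lemma 2.5.** *W.h.p. the following hold.*

*(a) $\|A_S^\top A_S/m-\mathrm{Id}\|=o(1)$, and $\|A_{S^C}^\top\zeta\|_\infty\ge(1-o(1))\tau\|\zeta\|_2$ for all $\zeta\in\mathbb R^m$.*

*(b) If $A_{S^C}b=A_Sh$, then $[b]_1\ge(\sqrt\lambda-o(1))([h]_2^2+[b]_2^2)^{1/2}$.*

*(c) If $A_{S^C}b=A_Sh$, $J\subseteq S^C$ and $[J]\le1$, then*
$$[b_{S^C\setminus J}]_1\ge\big(\sqrt\lambda\,e^{-[J]/(2\lambda)}-o(1)\big)[h]_2 .$$

*Proof.* It suffices to prove each bound with an error $O(\eta)$, for every small fixed $\eta>0$.

(a) The first claim follows from $k=o(m)$. Put $\pi=e^{-(1-\eta/2)L}$. For a fixed unit vector $\zeta$ and large $L$, each entry of $A_{S^C}^\top\zeta$ exceeds $(1-\eta/2)\tau$ in magnitude with probability at least $\pi$. Thus at least $n\pi/4$ entries do so, except with probability $e^{-n\pi/16}$.

A $(\sqrt\pi/5)$-net of the sphere has $e^{O(kL^2)}$ points, while $n\pi=ke^{\eta L/2}$. So the property holds on the whole net w.h.p. Also $\|A\|\le2\sqrt n$ w.h.p. Moving from a unit vector to its nearest net point therefore changes at most $4n\pi/25<n\pi/4$ entries by $1$ or more. The claim follows.

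(b) Let $D=\{f:\|f\|_2=1,\ \tau\|f_{S^C}\|_1\le(1-\eta)\sqrt m\}$. Split each $\xi_i$, $i\in S^C$, into its truncation to $[-\tau,\tau]$ and a remainder. Since $\mathbb E(|\xi_i|-\tau)_+^2\le e^{-\tau^2/2}=k/n$, we obtain $\mathrm w(D)\le(1-\eta)\sqrt m+\sqrt{2k}$. Gordon's theorem applies.

(c) Put $r=\lceil\eta k\rceil$ and
$$W=\{b\in\mathbb R^{S^C}:\|b\|_1\le1,\ \|b\|_\infty\le1/r\},\qquad D=A_{S^C}W/\tau.$$
We have $\mathrm w(W)\le\tau+(n/r)\mathbb E(|\xi_1|-\tau)_+\le\tau+1/\eta$, so $\mathbb E\,\mathrm w(D)\le(1+o(1))\sqrt m$. As a function of $A_{S^C}$, the width $\mathrm w(D)$ is $\sqrt{m/r}/\tau$-Lipschitz in the Frobenius norm. Hence the rotation-invariant event $\mathcal E=\{\mathrm w(D)\le(1+\eta)\sqrt m\}$ holds w.h.p.

For $d\le2k$ let $\vartheta_d=e^{-d/(2\lambda k)}$ and $D_d=\vartheta_d((1-4\eta)D+\eta B_2^m)$. On $\mathcal E$ we have $\mathrm w(D_d)\le(1-2\eta)\vartheta_d\sqrt m$. If $F$ is a subspace of dimension $d$, then $F+D_d$ is convex and contains $0$. The fraction of the unit sphere that it covers is therefore at most
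$$\frac{\operatorname{vol}((F+D_d)\cap B_2^m)}{\operatorname{vol}B_2^m}
\le\frac{\operatorname{vol}B_2^d\cdot\operatorname{vol}(\operatorname{proj}_{F^\perp}D_d)}{\operatorname{vol}B_2^m}
\le\big((1-2\eta)\vartheta_d\big)^me^{o(m)}. \tag{4}$$
Here we used Urysohn's inequality in $F^\perp$, the fact that projections do not increase width, and $d=o(m)$.

Condition on $A_S$, and take an $\eta e^{-1/\lambda}$-net of the unit sphere of its range, of size $e^{O(k)}$. Fix a net point and a set $J'\subseteq S^C$ of size $d$. By rotation invariance, (4) bounds the probability that $\mathcal E$ holds and the net point lies in $\operatorname{range}A_{J'}+D_d$. There are at most $e^{dL+O(k)}=\vartheta_d^{-m}e^{o(m)}$ such sets. So w.h.p. this happens for no net point and no $J'$.

Suppose now that a unit vector in $\operatorname{range}A_S$ equals $A_{S^C}b$, with $\tau\|b_{S^C\setminus J}\|_1\le(1-4\eta)\vartheta_d$ and $d=\#J+r$. Form $J'$ by adding to $J$ the indices of the $r$ largest remaining entries of $b$. The rest of $b$ lies in $\|b_{S^C\setminus J}\|_1W$. The nearest net point then lies in $\operatorname{range}A_{J'}+D_d$, a contradiction. Rescaling with (a) proves (c). $\square$

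For weights $\omega$ on $S^C$, define the cost of reproducing $A_Sh$ with columns outside the support:
$$N_\omega(h)=\min\{\langle\omega,|b|\rangle:A_{S^C}b=A_Sh\},\qquad h\in\mathbb R^S .$$
We measure the discount given to these columns by
$$j=\big[\{i\in S^C:\omega_i<1\}\big],\qquad \Delta=[(1-\omega)_{S^C}]_2^2\le j. \tag{5}$$

**Lemma 2.6 (Subgradients are almost radial).** *Fix $p\in[0,1)$. W.h.p., for all $\omega\in\{0,1-p,1\}^{S^C}$ with $j\le1$ and $\Delta\le\lambda/2$, all $h\ne0$, and all $g\in\partial N_\omega(h)$,*
$$\sqrt{\lambda-\Delta}-o(1)\le N_\omega(h)/[h]_2\le\sqrt\lambda+o(1), \tag{6}$$
$$\big[g-\sqrt\lambda\,h/[h]_2\big]_2\le C\sqrt{\Delta j}+o(1). \tag{7}$$
*The constant $C$ depends only on $\lambda$.*

Inequality (6) alone would give an error of order $\sqrt\Delta$ in (7). The extra factor $\sqrt j$ is what keeps errors from accumulating over the levels of the penalty.

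*Proof.* We have $\langle\omega,|b|\rangle\ge[b]_1-\sqrt\Delta\,[b]_2$. Insert Lemma 2.5(b) and minimize over the value of $[b]_2$ to get the lower bound in (6). By linear programming duality,
$$kN_\omega(h)=\max\{\zeta^\top A_Sh:\ |A_{S^C}^\top\zeta|\le\omega\}.$$
Every feasible $\zeta$ has $\tau\|\zeta\|_2\le1+o(1)$ by Lemma 2.5(a). This gives the upper bound, and shows that all subgradients satisfy $[g]_2\le\sqrt\lambda+o(1)$.

We first prove (7) for one subgradient at each point of a net. Put $\delta=1/L$, and fix a $\delta$-net of the shell $\{1/2\le[h]_2\le3/2\}$ of size $e^{O(k\log L)}=e^{o(m)}$. Condition on $A_S$, and fix $\omega$ and a net point $h$. Put $f=A_Sh$. Let $\zeta$ be the dual maximizer of least norm, and let $\zeta_\perp$ be its component orthogonal to $f$.

The law of $A_{S^C}$ is invariant under orthogonal maps fixing $f$. So the direction of $\zeta_\perp$, when defined, is uniform on the sphere of $f^\perp$. Let $E=\operatorname{range}A_S\cap f^\perp$. Concentration on the sphere gives
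$$\|\operatorname{proj}_E\zeta_\perp\|_2\le\big(\sqrt{k/(m-1)}+r\big)\|\zeta_\perp\|_2,$$
except with probability $2e^{-c_0mr^2}$, where $c_0>0$ is absolute. At most $e^{jkL+O(k)}$ weight vectors have a given value of $j$. Thus, w.h.p., for all $\omega$ and all net points,
$$\|\operatorname{proj}_E\zeta_\perp\|_2\le(C\sqrt j+o(1))\|\zeta_\perp\|_2 .$$
On the other hand, (6) and Lemma 2.5(a) give
$$\tau^2\|\zeta_\perp\|_2^2=\tau^2\|\zeta\|_2^2-\tau^2\frac{(kN_\omega(h))^2}{\|f\|_2^2}\le\frac\Delta\lambda+o(1).$$

Now $g=A_S^\top\zeta$ belongs to $\partial N_\omega(h)$. It is the sum of $A_S^\top\operatorname{proj}_E\zeta_\perp$ and a multiple of $A_S^\top A_Sh$. Its component orthogonal to $h$ therefore has $[\cdot]_2$-norm at most $C\sqrt{\Delta j}+o(1)$. Its component along $h$ is $N_\omega(h)/[h]_2=\sqrt\lambda+O(\Delta)+o(1)$. Since $\Delta\le j$, this $g$ satisfies (7).

Finally let $[h]_2=1$ and let $g\in\partial N_\omega(h)$ be arbitrary, with $g\ne\sqrt\lambda h$. Let $u$ be the unit vector in the direction of $g-\sqrt\lambda h$. Choose a net point $h'$ within $\delta$ of $h+\sqrt\delta\,u$, and let $g'$ be its subgradient constructed above. Monotonicity of subgradients gives $\langle g'-g,h'-h\rangle\ge0$, whence $\langle g-g',u\rangle\le O(\sqrt\delta)$. Therefore
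$$[g-\sqrt\lambda h]_2\le\langle g-g',u\rangle+[g'-\sqrt\lambda h]_2\le C\sqrt{\Delta j}+o(1).$$
Homogeneity of $N_\omega$ finishes the proof. $\square$

Suppose that $z\ne x$ minimizes $\langle\omega,|z|\rangle$ subject to $Az=y$, where $\omega\ge0$ and $\omega_{S^C}$ is as in Lemma 2.6. Put $h=x_S-z_S$. Then $h\ne0$. Otherwise $z_{S^C}$ would be a nonzero kernel vector supported on the at most $k$ columns of weight zero.

The vector $z_S$ minimizes $u\mapsto\langle\omega_S,|u|\rangle+N_\omega(x_S-u)$. Hence there is $g\in\partial N_\omega(h)$ with
$$|g_i|\le\omega_i,\qquad g_iz_i=\omega_i|z_i|\qquad(i\in S). \tag{8}$$
Since $\langle g,h\rangle=N_\omega(h)$, inequality (6) yields
$$[\omega_S]_2^2+\Delta\ge\lambda-o(1). \tag{9}$$
If $\lambda>1$ and $\omega\equiv1$, this is impossible. So Theorem 2.3(ii) holds with $K=0$ when $\lambda>1$. In the next two subsections we assume $\Lambda<\lambda\le1$.

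### 2.3 Minimizers at a Single Level

Let $a$ be the right-continuous nonincreasing function on $(0,1)$ with distribution $\nu$. The sorted magnitudes of $x_S$, viewed as a step function, converge to $a$ in $L^1(0,1)$. The definition of $\Lambda$ gives
$$\int_l^1a^2\le\Lambda\,a(l)^2\qquad(0<l<1). \tag{10}$$
For $u\ge0$, $w\in[0,1]$ and $\theta\ge0$, put
$$\psi_\theta(u,w)=\max_{0\le g\le w}\big(gu-\theta g^2/2\big).$$
This function is nondecreasing and $1$-Lipschitz in $u$. For $\theta>0$,
$$\psi_\theta(u,w)=\min_{u'}\Big(w|u'|+\frac{(u-u')^2}{2\theta}\Big),\qquad
\partial_\theta\psi_\theta=-\tfrac12\min(w,u/\theta)^2,\qquad \partial_w\psi_\theta=(u-\theta w)_+ . \tag{11}$$
Normalized sums of $\psi_\theta$ over sorted magnitudes may thus be replaced by integrals, with error $o(1)$ uniformly in $\theta$. The same is true of the normalized sum of $\min(1,|x_i|/\theta)^2$, which is monotone in $\theta$ and has a continuous limit on $[0,\infty]$.

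**Constants.** Fix $c\in(0,1)$ such that $\kappa:=\lambda-(1+c)^4\Lambda>0$. Define
$$U(l)=\min_{\theta\ge0}\Big(\frac{\lambda\theta}2+\int_l^1\psi_\theta(a,1)\Big),\qquad a_0=a(1-\lambda/2),\qquad U_0=U(1-\lambda/2).$$
Both $a_0$ and $U_0=\int_{1-\lambda/2}^1a$ are positive. Fix $0<\beta<\min(\lambda/2,\kappa)$ so small that $\varrho:=\int_0^\beta a$ satisfies
$$16\varrho<\kappa c^2U_0,\qquad 64\varrho<\kappa c\,a_0. \tag{12}$$

**Stages.** A *stage* is a number $\alpha=q+\beta p$, where $q\le1-\lambda$ is a nonnegative integer multiple of $\beta$ and $p\in[0,1)$. Its weight function $w_\alpha$ equals $0$ on $(0,q]$, $1-p$ on $(q,q+\beta]$, and $1$ on $(q+\beta,1)$.

An *arrangement* at this stage is given by sets $I\subseteq I'\subseteq\{1,\dots,n\}$ of sizes $\lfloor qk\rfloor$ and $\lfloor(q+\beta)k\rfloor$. Its weights are
$$\omega=1-v,\qquad v=(1-p)\mathbf 1_I+p\mathbf 1_{I'} .$$
Let $\mathcal P_\alpha(z)$ be the minimum of $\langle\omega,|z|\rangle$ over all arrangements. This is the combination of truncated $\ell_1$ norms used in (2). Put
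$$H_\alpha(\theta)=\frac{\lambda\theta}2+\int_0^1\psi_\theta(a,w_\alpha),\qquad
G_\alpha(\theta)=\int_0^1\min(w_\alpha,a/\theta)^2,\qquad V(\alpha)=\min_{\theta\ge0}H_\alpha(\theta).$$
Then $H_\alpha'=(\lambda-G_\alpha)/2$, and $V$ is continuous. We also write
$$a_*=a(q+\beta)\in[a_0,a(\beta)],\qquad \bar\theta=a_*/(1+c).$$

**Definition 2.7.** Let $0<\gamma\le\varrho$. A vector $z\ne x$ is an *$(\alpha,\gamma)$-candidate* if, for some arrangement $\omega$ at stage $\alpha$, it minimizes $\langle\omega,|\cdot|\rangle$ on $\{Az=y\}$ and satisfies $\langle\omega,|z|\rangle\le V(\alpha)+\gamma$.

The arrangement may depend on $A$ in any way. For a candidate we use $j$ and $\Delta$ from (5), and $h=x_S-z_S$.

**Lemma 2.8 (Localization).** *Fix $(\alpha,\gamma)$. W.h.p. every candidate satisfies $\Delta\le\kappa c/4$. Moreover, $\theta:=[h]_2/\sqrt{\lambda-\Delta}$ lies in $(0,\bar\theta]$, and*
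$$\langle\omega,|z|\rangle\ge\frac{(\lambda-\Delta)\theta}2+\frac1k\sum_{i\in S}\psi_\theta(|x_i|,\omega_i)-o(1). \tag{13}$$

*Proof.* By (10), a minimizing $\theta$ in $U(l)$ is at most $a(l)$, and $U(l)\le\sqrt{\lambda\Lambda}\,a(l)$. Keeping this $\theta$ fixed shows that the upper right derivative of $U$ at $l$ is at most
$$-\psi_\theta(a(l),1)\le-\frac{a(l)}2\le-\frac{1+c}{2\lambda}U(l).$$
Since $U$ is continuous, $U(l')\ge e^{(1+c)(l-l')/(2\lambda)}U(l)$ for $0\le l'\le l$.

At most $(q+\beta-j)k$ indices of $S$ have weight below $1$. Lemma 2.5(c) shows that $[h]_2$ is bounded and gives the first inequality below. The second follows from (11) with the parameter $[h]_2/\sqrt\lambda$:
$$\begin{aligned}\langle\omega,|z|\rangle&\ge e^{-j/(2\lambda)}\Big(\frac1k\sum_{i\in S,\ \omega_i=1}|z_i|+\sqrt\lambda\,[h]_2\Big)-o(1)\\
&\ge e^{-j/(2\lambda)}U(q+\beta-j)-o(1)\\
&\ge e^{cj/(2\lambda)}U(q+\beta)-o(1).\end{aligned}$$
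On the other hand,
$$\langle\omega,|z|\rangle\le V(\alpha)+\varrho\le U(q+\beta)+2\varrho. \tag{14}$$
Hence $\Delta\le j\le4\varrho/(cU_0)+o(1)\le\kappa c/4$, by (12). Lemma 2.6 now applies, so $h\ne0$. Inequality (13) follows from (6), (11) and the identity
$$\sqrt{\lambda-\Delta}\,[h]_2=\frac{(\lambda-\Delta)\theta}2+\frac{[h]_2^2}{2\theta}.$$

The right side of (13) is at least $F(\theta)-o(1)$, where $F(\theta)=(\lambda-\Delta)\theta/2+\int_{q+\beta}^1\psi_\theta(a,1)$. Put $\theta_1=a_*/(1+c)^2\ge a_0/4$. By (10), $F'\ge(\kappa-\Delta)/2\ge\kappa/4$ on $[\theta_1,\infty)$. If $\theta>\bar\theta=(1+c)\theta_1$, then
$$F(\theta)\ge U(q+\beta)-\frac{\Delta\theta_1}2+\frac{\kappa c\theta_1}4\ge U(q+\beta)+\frac{\kappa c\,a_0}{32}.$$
This contradicts (12) and (14). $\square$

Put $Y=\{i:|x_i|<\theta\}$, which contains $S^C$. The quantity $\mu=[v_Y]_1$ is the total discount given to small or zero entries of $x$. Define
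$$(\gamma',\gamma'')=\begin{cases}(\gamma/p,\ \gamma/\sqrt p),&p>0,\\(0,\ \gamma),&p=0.\end{cases}$$

**Lemma 2.9 (Progress of a candidate).** *Fix $(\alpha,\gamma)$. W.h.p. every candidate satisfies*
$$\langle\omega,|z|\rangle\ge H_\alpha(\theta)+(a_*-\theta)\mu-o(1),\qquad 2\mu\ge\lambda-\int_0^1w_\alpha^2-o(1), \tag{15}$$
$$G_\alpha(\theta)\ge\lambda-C\gamma''-o(1), \tag{16}$$
*and, for $0<d\le1-p$,*
$$\mathcal P_{\alpha+\beta d}(z)\le V(\alpha)+\gamma-d\int_q^{q+\beta}\big(a-\theta(1-p)\big)+d(\gamma'+C\gamma'')+o(1). \tag{17}$$
*The constant $C$ does not depend on $\alpha$, $\gamma$ or $d$.*

*Proof.* *The value.* By (11),
$$\psi_\theta(u,1)-\psi_\theta(u,1-v_i)\le v_i(u-\theta)_++\theta v_i^2/2,$$
with equality when $u\ge\theta$. The term $\Delta\theta/2$ in (13) is the normalized sum of this right side over $S^C$, with $u=0$. Define
$$X_1=\int_0^q(a-\theta)-\langle\mathbf 1_I,(|x|-\theta)_+\rangle,\qquad
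X_2=\int_0^{q+\beta}(a-\theta)-\langle\mathbf 1_{I'},(|x|-\theta)_+\rangle .$$
Since $a\ge a_*>\theta$ on $(0,q+\beta]$, inequality (13) gives
$$\langle\omega,|z|\rangle\ge H_\alpha(\theta)+(1-p)X_1+pX_2-o(1). \tag{18}$$
Compare the entries in $I\setminus Y$ with the same number of largest entries of $|x|$. This shows that $X_1\ge(a_*-\theta)[I\cap Y]-o(1)$. Likewise $X_2\ge(a_*-\theta)[I'\cap Y]-o(1)$. The first part of (15) follows. The second follows from (9) and
$$[\omega_S]_2^2+\Delta=\int_0^1w_\alpha^2+2[v_{S^C}]_1+o(1).$$

We have $H_\alpha(\theta)\ge V(\alpha)$ and $a_*-\theta\ge ca_0/2$. So (18) also gives
$$\mu\le C\gamma+o(1),\qquad X_1\ge-o(1),\qquad pX_2\le\gamma+o(1). \tag{19}$$
Moreover $\Delta\le\mu$. If $p>0$ then $j\le\mu/p$, and if $p=0$ then $j\le\mu$. Thus $\sqrt{\Delta j}\le C\gamma''+o(1)$.

*The entries.* Take $g$ from (8). By (7) and the definition of $\theta$,
$$\epsilon:=[g-h/\theta]_2\le C\gamma''+o(1).$$
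Put $\tilde x=z_S+\theta g$, so that $[\tilde x-x_S]_1\le[\tilde x-x_S]_2=\theta\epsilon$. Conditions (8) imply
$$|z_i|=(|\tilde x_i|-\theta\omega_i)_+,\qquad |g_i|=\min(\omega_i,|\tilde x_i|/\theta)\qquad(i\in S). \tag{20}$$
Consequently
$$[\min(\omega_S,|x_S|/\theta)]_2\ge[g]_2-\epsilon\ge\sqrt{\lambda-\Delta}-2\epsilon.$$
In the other direction,
$$[\min(\omega_S,|x_S|/\theta)]_2^2\le\frac1k\sum_{i\in S}\min(1,|x_i|/\theta)^2-\frac1k\sum_{i\notin Y}(1-\omega_i^2)\le G_\alpha(\theta)+2\mu+o(1).$$
These two bounds and (19) prove (16).

*The next stage.* Put $B=I'\setminus I$. Lowering the weights on $B$ gives
$$\mathcal P_{\alpha+\beta d}(z)\le V(\alpha)+\gamma-d[z_B]_1.$$
Suppose $p>0$. Summing (20) over $B\setminus Y$ and using $p[B\cap Y]\le\mu$, we obtain
$$\begin{aligned}[z_B]_1&\ge\langle\mathbf 1_B,(|x|-\theta)_+\rangle+\theta p\,[B\setminus Y]-\theta\epsilon\\
&\ge\int_q^{q+\beta}\big(a-\theta(1-p)\big)+X_1-X_2-\theta\mu-\theta\epsilon-o(1).\end{aligned}$$
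Together with (19), this proves (17).

If $p=0$, the weights do not depend on $B$. We may then choose $B$, disjoint from $I$, among the indices of the $\#I'$ largest entries of $|x|$. By (20), $[z_B]_1\ge\int_q^{q+\beta}(a-\theta)-\theta\epsilon-o(1)$, which again proves (17). $\square$

### 2.4 Above the Threshold

Write $(\alpha,\gamma)\to(\alpha^+,\gamma^+)$ if there is $\eta>0$ such that w.h.p. every $(\alpha,\gamma)$-candidate satisfies
$$\mathcal P_{\alpha^+}(z)\le V(\alpha^+)+\gamma^+-\eta .$$
The relation is preserved when $\gamma^+$ is increased.

**Lemma 2.10 (A finite chain of levels).** *There is a finite chain*
$$(\alpha_0,\gamma_0)\to(\alpha_1,\gamma_1)\to\cdots\to(\alpha_K,\gamma_K)$$
*with $\alpha_0=0$ and $0<\gamma_\ell\le\varrho$, such that w.h.p. there is no $(\alpha_K,\gamma_K)$-candidate. The chain and its margins $\eta$ depend only on $(\nu,\lambda)$.*

*Proof.* The integral $\int w_\alpha^2$ decreases continuously and strictly from $1$. Let $\alpha_*$ be the stage at which it equals $\lambda$. Steps 1–3 show that, for every $\gamma\in(0,\varrho]$, some chain leads from stage $0$ to $(\alpha_*,\gamma)$. This is trivial if $\alpha_*=0$.

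*Step 1: a small move.* Fix $\hat\alpha\in(0,\alpha_*)$ and put $\delta=\int w_{\hat\alpha}^2-\lambda>0$. Constants may now depend on $\hat\alpha$. Let $\alpha^+=\alpha+\beta d\le\hat\alpha$ with $d\le1-p$, and let $\theta^+$ minimize $H_{\alpha^+}$. Then $G_{\alpha^+}(\theta^+)=\lambda$. Also $\theta^+<\bar\theta$, because
$$G_{\alpha^+}(\bar\theta)\le\beta+(1+c)^2\Lambda<\lambda.$$

The set $\{a<\theta^+\}$ has measure at least $\int w_{\alpha^+}^2-\lambda\ge\delta$, and $w_{\alpha^+}=1$ on it. Hence, for $\theta^+\le\theta\le\bar\theta$,
$$\lambda-G_{\alpha^+}(\theta)\ge\big((\theta^+)^{-2}-\theta^{-2}\big)\int_{1-\delta}^1a^2\ge\frac{\theta-\theta^+}C .$$
Since $G_{\alpha^+}\ge G_\alpha-2\beta d$, inequality (16) shows that every $(\alpha,\gamma)$-candidate has
$$\theta\le\theta^++C(\gamma''+d)+o(1).$$
By (11) and $H_\alpha(\theta^+)\ge V(\alpha)$,
$$V(\alpha^+)\ge V(\alpha)-d\int_q^{q+\beta}\big(a-\theta^+(1-p)\big)-\beta\theta^+d^2/2 .$$
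Subtract this from (17), and enlarge $C$ to create a positive margin. We obtain
$$(\alpha,\gamma)\to\big(\alpha+\beta d,\ \gamma+d\gamma'+Cd\gamma''+Cd^2\big). \tag{21}$$

*Step 2: crossing a batch.* Keep $q$ fixed, and increase $p$ from $0$ until $p=1$ or $\alpha=\hat\alpha$. Use $r$ equal steps of size $d\le1/r$. Starting with tolerance $e_0$, relation (21) permits the tolerances
$$e_1=(1+C)e_0+Cd^2,\qquad e_{i+1}=\Big(1+\frac1i+C\sqrt{d/i}\Big)e_i+Cd^2 ,$$
as long as they stay below $\varrho$. They satisfy
$$\frac{e_{i+1}}{i+1}\le\big(1+C\sqrt{d/i}\big)\frac{e_i}i+\frac{Cd^2}{i+1}.$$
Since $\sum_{i<r}\sqrt{d/i}\le2$, it follows that
$$\max_{i\le r}e_i\le C'\Big(re_0+\frac{1+\log r}r\Big).$$
This is below any prescribed positive number if we first take $r$ large and then $e_0$ small. Only finitely many batches precede $\hat\alpha$. Choosing their parameters in reverse order gives a chain from stage $0$ to $(\hat\alpha,\gamma)$, for any $\gamma\in(0,\varrho]$.

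*Step 3: reaching $\alpha_*$.* Given $\gamma$, choose $\hat\alpha$ with $V(\hat\alpha)\le V(\alpha_*)+\gamma/3$. Since $\mathcal P_{\alpha_*}\le\mathcal P_{\hat\alpha}$, we have $(\hat\alpha,\gamma/3)\to(\alpha_*,\gamma)$.

*Step 4: the last level.* Write $\alpha_*=q+\beta p$. For $0<d<1-p$, put
$$\alpha_K=\alpha_*+\beta d,\qquad \gamma_K=(1+c/2)\beta d(1-p)\bar\theta,$$
$$\mu_0=\frac12\Big(\lambda-\int w_{\alpha_K}^2\Big)=\beta d\,(1-p-d/2).$$
Since $a_*=(1+c)\bar\theta$, we can fix $d$ so small that $\gamma_K\le\varrho$ and $\gamma_K<\mu_0a_*$.

Taking $g=w$ in the definition of $\psi_\theta$ gives
$$H_\alpha(\theta)\ge\int w_\alpha a+\frac\theta2\Big(\lambda-\int w_\alpha^2\Big),$$
with equality at $\theta=0$. Thus $V(\alpha)=\int w_\alpha a$ for $\alpha\ge\alpha_*$, and $H_{\alpha_K}(\theta)\ge V(\alpha_K)+\mu_0\theta$. By (17), every $(\alpha_*,\gamma)$-candidate satisfies
$$\mathcal P_{\alpha_K}(z)\le V(\alpha_K)+\beta d(1-p)\bar\theta+O(\gamma)+o(1).$$
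Hence $(\alpha_*,\gamma)\to(\alpha_K,\gamma_K)$ for small $\gamma$.

Finally, by (15), an $(\alpha_K,\gamma_K)$-candidate would satisfy
$$\gamma_K\ge\mu_0\theta+(a_*-\theta)\mu_0-o(1)=\mu_0a_*-o(1),$$
which is impossible. $\square$

*Proof of Theorem 2.3(ii).* Take the chain of Lemma 2.10, with a common margin $\eta\in(0,1)$. In (2), set
$$P_\ell=\mathcal P_{\alpha_\ell},\qquad\Gamma_\ell=V(\alpha_\ell)+\gamma_\ell,\qquad M>\max(1,\Gamma_1,\dots,\Gamma_K)/\eta .$$
Each $P_\ell$ is a minimum of linear functions of $|z|$ with nonnegative coefficients. The function $u\mapsto u/(1+u)$ is increasing and concave. Thus $R$ is admissible.

Call $\ell$ *active* at $z$ if $R_\ell(z)=\min_iR_i(z)$. We claim that w.h.p. the following holds.

> **(∗)** Let $z$ be feasible, let $\ell$ be active at $z$, and let $\omega$ be an arrangement attaining $P_\ell(z)$. If $z^+\ne x$ minimizes $\langle\omega,|\cdot|\rangle$ on the feasible set, then $\ell<K$ and every level active at $z^+$ exceeds $\ell$.

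We first show that $z^+$ is an $(\alpha_\ell,\gamma_\ell)$-candidate. If $\ell\ge1$, then $R_\ell(z)\le R_0(z)<1$, so $\langle\omega,|z^+|\rangle\le P_\ell(z)<\Gamma_\ell$. If $\ell=0$, let $u$ be the soft thresholding of $x_S$ at a minimizer of $H_0$. Then (6) and (11) give
$$[z^+]_1\le[u]_1+(\sqrt\lambda+o(1))[x_S-u]_2\le V(0)+o(1).$$
Lemma 2.10 now gives $\ell<K$ and $P_{\ell+1}(z^+)\le\Gamma_{\ell+1}-\eta$. By the choice of $M$,
$$R_{\ell+1}(z^+)\le1-M^{\ell+1}\eta<\inf R_i\qquad\text{for all }i\le\ell .$$
This proves (∗).

Let $z$ be a local minimizer of (1), and take $\ell$ and $\omega$ as in (∗). The penalty $R$ is bounded above by a strictly increasing function of $\langle\omega,|\cdot|\rangle$, with equality at $z$. So $z$ is a local, and hence global, minimizer of this convex weighted problem. If $z\ne x$, then (∗) with $z^+=z$ contradicts the activity of $\ell$. Therefore $z=x$.

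As shown in Section 2.1, an admissible penalty attains its minimum on the feasible set. The global minimizer must therefore be $x$. $\square$

**Remark 2.11 (Relation to the truncated $\ell_{1-2}$ model).** Let $\lambda<1$, and work after the reduction of Remark 2.4. Apply (6) with $\omega\equiv1$ and $h=\epsilon\operatorname{sign}(x_S)$. For small $\epsilon>0$ this gives feasible points $z$, tending to $x$ as $\epsilon\to0$, with
$$\|z\|_1\le\|x\|_1-\epsilon k(1-\sqrt\lambda-o(1)),\qquad\|z\|_2\ge\|x\|_2-\epsilon\sqrt k .$$
Thus w.h.p. $x$ is not even a local minimizer of truncated basis pursuit or of the model of [1]. For $\Lambda<\lambda<1$, it is the only local minimizer of the multilevel model.

## 3 Algorithm

The penalty (2) is concave in $|z|$. Linearizing an active level in $|z|$ gives the following form of DCA, in which each iteration is one linear program.

**Algorithm 1 (Multilevel truncated $\ell_1$ minimization via DCA).**

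*Input:* $A$, $y$, $T$, the penalty (2), and any $z^0$ with $Az^0=y$.

For $r=0,1,\dots,K$:

1. Choose $\ell$ minimizing $R_\ell(z^r_T)$.
2. Sort the entries of $z^r_T$ by decreasing magnitude. Give weight $0$ to the first $\lfloor q_\ell s\rfloor$, weight $1-p_\ell$ to the following entries up to position $\lfloor(q_\ell+\beta)s\rfloor$, and weight $1$ to the rest. If $\ell=0$, give all entries weight $1$.
3. With these weights $\omega_i$, let $z^{r+1}$ be any minimizer of $\sum_{i\in T}\omega_i|z_i|$ subject to $Az=y$.

*Output:* $z^{K+1}$.

**Theorem 3.1 (Global finite convergence).** *Let Assumption 2.2 hold with $\lambda>\Lambda$, and use the penalty of Theorem 2.3(ii). W.h.p., Algorithm 1 outputs $x$ for every feasible starting point and every way of breaking ties. The number $K+1$ of iterations depends only on $(\nu,\lambda)$.*

*Proof.* For $\lambda>1$ we have $K=0$, and the claim follows from (9). Otherwise, (∗) shows that the chosen level increases strictly whenever the new iterate differs from $x$. Hence one of $z^1,\dots,z^{K+1}$ equals $x$.

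Each iteration minimizes an upper bound for $R$ that is exact at the current point, so $R$ never increases. Since $x$ is the unique global minimizer, all later iterates equal $x$. $\square$

## 4 Numerical Values of the Threshold

Table 1 evaluates the formula for $\Lambda$. These are limiting constants, not simulation results.

**Table 1.** Critical value of $(m-t)/\big(s\log((n-t)/s)\big)$.

| Unknown magnitudes | Truncated basis pursuit | Optimal admissible penalty, $2\Lambda(\nu)$ |
|---|---|---|
| constant | $2$ | $2$ |
| uniform on $(0,1)$ | $2$ | $2/3$ |
| absolute Gaussian | $2$ | $\approx0.428$ |
| log-uniform on $[1,Q]$ | $2$ | $(1-Q^{-2})/\log Q$ |

**Dependence on the amplitudes.** The function maximized in the definition of $\Lambda$ is upper semicontinuous and tends to $0$ at both ends of $(0,\infty)$. The supremum is therefore attained, and it equals $1$ only for a point mass. Every other distribution gives a strict gain over basis pursuit. The last row shows that the gain can be arbitrarily large.

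**Dependence on the prior information.** Take independent standard Gaussian amplitudes, as in the experiments of [1], and let $t/k\to\rho<1$. The supremum defining $\Lambda$ is attained at $\theta\approx1.369$. If the known indices are a uniformly random part of the support, the threshold is about
$$0.428\,(1-\rho)\,k\log(n/k).$$
If they are the indices of the largest entries and $\rho\le0.17$, then all known magnitudes lie asymptotically above this $\theta$. The threshold then remains about $0.428\,k\log(n/k)$. Knowing the positions of the largest $17\%$ of the entries thus saves nothing to leading order.

## 5 Conclusion

For a fixed signal of sublinear sparsity and noiseless Gaussian measurements, we found the sharp threshold at which some admissible penalty has no spurious local minimizer. A multilevel truncated $\ell_1$ penalty attains it, and its DCA converges from every feasible point in a bounded number of steps.

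The construction has limitations. It needs the sparsity, the sampling ratio and the amplitude distribution, including its scale. The constants $K$ and $M$ may be very large, and we make no claim about moderate dimensions or about the boundary case $\lambda=\Lambda$. It remains open whether one penalty can attain the threshold for all amplitude distributions at once. The corresponding thresholds under noise and at proportional sparsity are also not determined here.
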